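# The Price of Sibling Separation: Fragmentation in Static and Dynamic SG Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Stable greedy (SG) trees are cover trees in which only siblings must be separated. They have been used to sample negatives from a softmax while the target embeddings move, at a cost governed by the number of clusters in one level. We ask how far this number can exceed the covering number, which a cover tree nearly attains. When every target follows its nearest representative, we bound the excess by a function of the ambient dimension alone. No such bound holds in terms of the expansion constant: all these trees can have $N^{1-2/k}$ clusters where a cover tree has $O(N^{1/k})$. Repairing only the subtrees that violate an invariant can produce $N$ clusters in place of $O(\log N)$, even on a circle. We then give matching upper and lower bounds for trees refreshed on a schedule. They show that a level's refresh interval should scale with the *square root* of its radius. With this schedule and randomly shifted splits, purely local rebuilds match the level sizes of a cover tree at optimal update cost, up to polynomial factors in the doubling constant.

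## 1 INTRODUCTION

Training a dual encoder against millions of targets requires a cheap way to draw negatives from the softmax. Monath et al. (2023) take one level of a tree over the target embeddings and score one representative per cluster. They then correct the resulting proposal by rejection sampling or Metropolis-Hastings. The radius of the level sets the accuracy of the proposal, and the number of clusters sets its cost.

Their index is the SG tree (Zaheer et al., 2019). It differs from the cover tree (Beygelzimer et al., 2006) in requiring separation only between siblings. A subtree can therefore be rebuilt without consulting the rest of the tree, which is what makes their updates simple and parallel.

Their running times take the size of a level as a parameter. For a cover tree, a packing argument keeps this size close to the covering number of the targets. *How large is it for an SG tree?* Two effects could inflate it:

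**Cuts accumulate.** Nearby targets that are separated high in the tree are never reunited. A small ball can be cut again at every depth.

**Cuts age.** As targets move, neighboring clusters interpenetrate. No invariant detects this, and each subtree then covers the shared region separately.

We call the ratio of level size to covering number the *fragmentation*. To our knowledge, it has not been analyzed for SG trees. Our results are as follows.

**Fresh trees.** If each target follows its nearest representative, fragmentation in $\mathbb R^d$ is at most $(45(d+1))^{2(d+1)}$, at every depth and for every base (Prop. 1). In high dimension it can be nearly linear in the number of targets, even with a bounded expansion constant and the best choice of representatives (Prop. 2).

**Repaired trees.** Rebuilding only where an invariant is threatened can turn every target into its own cluster, although the targets occupy only logarithmically many points of a circle (Prop. 3).

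**The cost of staleness.** Suppose the level of radius $r_j$ is re-split after drift $\delta_j$, and let $\sigma=\sum_j\delta_j/r_j$. For doubling constant $\lambda$, the best achievable worst-case fragmentation is $\lambda^{\Theta(\sigma)\pm O(1)}$ (Props. 4 and 5).

**An optimal schedule.** The natural choice $\delta_j\propto r_j$ therefore allows fragmentation exponential in the depth. The choice $\delta_j\propto\sqrt{r_j}$ keeps it bounded for the same order of work (Prop. 6).

## 2 BACKGROUND

There are $N$ targets, which we identify with their embeddings in a Euclidean space. Distinct targets may coincide. Fix a base $b>1$, let $r_0$ bound the diameter of the targets, and put $r_j=r_0b^{-j}$. We index levels by their depth $j=0,\dots,J$. Asymptotic notation treats $b$ as a constant.

**Definition 1 (SG Tree).** Each node is a cluster of targets, one of which is its representative. The root contains all targets, and the children of a node partition it. The tree is *valid* if:

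1. **Nesting.** Each internal node shares its representative with one child.
2. **Covering.** Every member of a depth-$j$ cluster is within $r_j$ of its representative.
3. **Separation.** Representatives of depth-$j$ siblings are at least $r_j$ apart.

It is *loosely valid* if this holds with $2r_j$ in (2) and $r_j/2$ in (3).

Covering is stated for all members because that is the form Monath et al. use in their error bounds and their update test. A cover tree requires (3) for all pairs of nodes in a level.

**Definition 2 (Fragmentation).** Let $n_j$ be the number of depth-$j$ nodes, and let $\mathsf{cov}(r)$ be the least number of radius-$r$ balls that cover the targets. The fragmentation at depth $j$ is $\Phi_j=n_j/\mathsf{cov}(r_j)$.

**Assumption 1 (Intrinsic Dimension).** For some $\lambda\ge2$, at all times, every set of targets of diameter $D$ is a union of at most $\lambda$ sets of diameter at most $D/2$.

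The *expansion constant* $\alpha$ is the largest factor by which doubling the radius of a ball centered at a target increases the number of targets in it. Assumption 1 holds with $\lambda\le\alpha^4$ (Gupta et al., 2003). Every valid SG tree has $\Phi_j\ge1$. Every cover tree has $\Phi_j\le\lambda^2$, since a set of diameter $r_j/2$ contains at most one of its depth-$j$ representatives.

**Assumption 2 (Bounded Drift).** Time is measured in units of drift: between times $t$ and $t'$, each target moves by at most $|t-t'|$.

Under the Lipschitz and bounded-gradient assumptions of Monath et al., each gradient step advances this clock by a known amount. We treat $t$ as continuous.

## 3 THE SIZE OF A FRESHLY BUILT TREE

Following Izbicki and Shelton (2015), we call a valid tree a *nearest-ancestor* tree if every member of a cluster is at least as close to that cluster's representative as to the representative of any sibling. Such a tree results from choosing a net in each cluster and recursing on its Voronoi cells. All proofs are in the Supplement.

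### 3.1 Bounded Ambient Dimension

Nested Voronoi cells can be thin, and representatives in different subtrees can be arbitrarily close. The usual packing argument is therefore unavailable, but its conclusion survives.

**Proposition 1.** *In a nearest-ancestor tree in $\mathbb R^d$, every ball of radius $r_j$ meets at most $(45(d+1))^{2(d+1)}$ clusters of depth $j$. Hence $\Phi_j\le(45(d+1))^{2(d+1)}$.*

The proof lifts the cells near the ball to cones in $\mathbb R^{d+1}$, where the cuts of all depths have the same margin. It then shows that the sum of the *squared* volumes of slightly inflated cells never increases under a split.

### 3.2 Bounded Expansion Constant

Embeddings have hundreds of coordinates, so guarantees for these trees are usually stated in terms of $\alpha$. Proposition 1 has no analogue of that kind.

**Proposition 2.** *Fix $b>1$ and an integer $k\ge4$. For every $N=2^{kT}$ with $T\ge1$, there are $N$ unit vectors with expansion constant at most $2^k$, and a depth $J$, such that:*

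- *every cover tree has at most $2^kN^{1/k}$ nodes at depth $J$, and $\mathsf{cov}(r_J)\le 2^kN^{1/k}$;*
- *every nearest-ancestor SG tree has at least $N^{1-2/k}$ nodes at depth $J$.*

**Remark 1 (Effect on Sampling).** Started at depth $j$ with inverse temperature $\beta$, the rejection sampler of Monath et al. has running-time bound $O(n_j+\alpha^3e^{\beta b^2r_j})$ for SG trees. For cover trees, $\alpha^4$ replaces $\alpha^3$. Take $\beta=1/r_J$ in Proposition 2. The cover tree bound is then $O(N^{1/k})$.

For the SG tree, starting $i$ levels above $J$ divides the first term by at most $2^{O(i)}$ and makes the second at least $e^{b^i}$. Its bound is thus at least $N^{1-2/k}/\mathrm{polylog}\,N$ at every starting level.

## 4 THE SIZE OF A MAINTAINED TREE

### 4.1 Repairing Only What Is Broken

**Definition 3 (Conservative Rule).** An update rule is *conservative with margin $U$* if it always leaves a valid tree and has the following property for every $j$. If depths $0,\dots,j$ satisfy covering and separation with more than $U$ to spare, both before and after a move, then their clusters and representatives are left unchanged.

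This abstracts the UpdateSGTree procedure of Monath et al., which tests the invariants with such a margin and re-attaches a rebuilt subtree at its old root.

**Proposition 3.** *Fix $b>1$ and let $N=3\cdot2^T-2$ with $T\ge1$. There is a depth $J=O(\log N)$ with the following property. For every deterministic conservative rule with sufficiently small margin, there is an arbitrarily slow motion of $N$ targets on the unit circle such that:*

- *the tree starts with one node at each depth;*
- *the targets always occupy at most $2\log_2N$ distinct points;*
- *at the end, $n_J=N$.*

By Proposition 1, a fresh nearest-ancestor tree on the final positions has $n_J=O(\log N)$. Preserving the invariants therefore does not preserve the efficiency of the index.

### 4.2 Shifted Splits on a Schedule

We make two changes, both of which keep subtrees independent. First, targets are routed by randomly shifted distances, as in Miller et al. (2013) and Filtser (2019).

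> **Algorithm 1: ShiftedSplit** (cluster $C$, representative $c$, radius $r$)
>
> 1. Scan $C$, starting with $c$, and keep each target that is at least $r$ from all those kept so far. Call them $c_1,\dots,c_m$.
> 2. Draw independent shifts $s_i\in[0,r/2]$ with density proportional to $e^{-\mu s}$, where $\mu=\frac2r\ln(1+m)$.
> 3. Assign each $y\in C$ to the child $i$ minimizing $\|y-c_i\|-s_i$. Its representative is $c_i$.

Second, levels are refreshed whether or not an invariant fails.

**Definition 4 (Schedule).** A schedule is a sequence $\delta_1,\dots,\delta_J$ with $0<\delta_j\le r_j/4$, in which each $\delta_j$ is an integer multiple of $\delta_{j+1}$. Depth $j$ is recomputed exactly at the multiples of $\delta_j$, by splitting every cluster of depth $j-1$. The *staleness* of the schedule is
$$\sigma=\sum_{j=1}^J\frac{\delta_j}{r_j}.$$

**Proposition 4.** *Under Assumptions 1 and 2, follow any schedule, using Algorithm 1 with radius $r_j$ to produce depth $j$. The tree is always loosely valid, and every node has at most $\bar m=\lambda^{\lceil\log_28b\rceil}$ children. For any fixed motion, at every time and depth,*
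$$\mathbb E\,\Phi_j\le\lambda^{\lceil\log_2\frac{2b}{b-1}\rceil}(1+\bar m)^{8+16\sigma}=\lambda^{O(1+\sigma)}.$$

### 4.3 Staleness Must Be Paid For

No splitting rule avoids the exponential dependence on $\sigma$.

**Proposition 5.** *For every $d\ge1$ and every schedule, there are finitely many targets in $\mathbb R^d$, a motion satisfying Assumption 2, and a time at which*
$$\Phi_J\ge20^{-d}\exp\!\Big(\frac{b-1}{3b}\,d\,\sigma\Big).$$
*This holds for every splitting rule, randomized or not, that produces depth-$j$ clusters of radius at most $2r_j$ and sends coincident members of a cluster to the same child.*

Between refreshes, a cluster can thicken by about a $\delta_j/r_j$ fraction of its radius. By the Brunn-Minkowski inequality this multiplies its volume, and later splits cannot reduce the total.

Subsets of $\mathbb R^d$ satisfy Assumption 1 with $\lambda=9^d$. For $\lambda\ge9$, Propositions 4 and 5 therefore determine the optimal worst-case fragmentation as $\lambda^{\Theta(\sigma)\pm O(1)}$.

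### 4.4 The Square-Root Schedule

Recomputing one depth takes one pass over the targets, so a schedule makes $W=\sum_j1/\delta_j$ passes per unit of drift. By Cauchy-Schwarz,
$$\sigma W\ge\Big(\sum_jr_j^{-1/2}\Big)^2,$$
with equality exactly when $\delta_j\propto\sqrt{r_j}$. Accordingly, let $\delta_j$ be the largest number of the form $2^ir_J/4$, for an integer $i\ge0$, such that
$$\delta_j\le\tfrac14\sqrt{r_jr_J}.$$

**Proposition 6.** *With this schedule, in the setting of Proposition 4, $\mathbb E\,\Phi_j\le\lambda^{O(1)}$ at every time and depth. Maintenance takes $\lambda^{O(1)}N/r_J$ distance evaluations per unit of drift.*

*Conversely, there is a random motion on a segment of length $5r_J$ with the following property. Every online algorithm that maintains at most $N/4$ clusters of radius at most $2r_J$ must change, in expectation, at least $N/(20r_J)$ cluster labels per unit of drift.*

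The converse applies to any explicitly maintained clustering, including one that coordinates across subtrees.

| Schedule | Passes per unit drift | Worst-case fragmentation |
|---|---|---|
| Rebuild everything, $\delta_j=r_J/4$ | $\Theta(J/r_J)$ | $\lambda^{O(1)}$ |
| Proportional, $\delta_j=\Theta(r_j)$ | $\Theta(1/r_J)$ | $\lambda^{\Theta(J)}$ |
| **Square root**, $\delta_j=\Theta(\sqrt{r_jr_J})$ | $\Theta(1/r_J)$ | $\lambda^{O(1)}$ |

**Table 1: Comparison of schedules** under Algorithm 1, for large $J$ and $\lambda\ge9$.

**Remark 2 (Exact Softmax Samples).** Let $J$ be the first depth with $\beta r_J\le1$, and let $c(y)$ be the depth-$J$ representative of $y$. Given a unit query $x$, propose $y$ with probability proportional to $e^{\beta\langle x,c(y)\rangle}$. Accept it with probability $e^{\beta\langle x,y-c(y)\rangle-2}\in[e^{-4},1]$. This is the flat rejection sampler of Monath et al., and it now takes $\lambda^{O(1)}\mathsf{cov}(1/\beta)$ expected inner products throughout training.

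Its output has the softmax law conditionally on all shifts and all earlier samples. A training trajectory driven by these samples is therefore independent of the shifts, so Proposition 4 applies after conditioning on it.

## 5 RELATED WORK

**Trees with Level-Wide Separation.** Cover trees, net-trees (Har-Peled and Mendel, 2006) and greedy trees (Chubet et al., 2024) obtain packing bounds by coordinating across subtrees. Elkin and Kurlin (2022) identify gaps in the original running-time proofs for cover trees. Those gaps are distinct from the effect studied here, which level-wide separation rules out.

**Trees with Sibling Separation.** Izbicki and Shelton (2015) use sibling separation and introduce the nearest-ancestor invariant. Khanna and Raff (2026) examine how implementation choices affect the performance of such trees. We follow the description of SG trees in Monath et al. (2023). Our lower bounds concern the level size that their running times leave as a parameter.

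**Random Partitions.** Exponential shifts are due to Miller et al. (2013). Filtser (2019) uses truncated shifts to obtain padded decompositions of doubling spaces. Our Lemma 1 adapts his calculation from the probability of a cut to the expected number of pieces. Randomization also controls packing in static partition trees (Dhesi and Kar, 2010; Oh and Shin, 2026). Our contribution in §4.2–4.4 is the tight dependence on staleness and the resulting schedule.

**Volume Potentials.** The volume of an inflated convex body is used as a potential in contextual search (Liu et al., 2021), where it tracks one sequence of cuts. Proposition 1 uses its square to count the leaves of a whole tree of cuts.

**Moving Points.** Gao et al. (2006) and Cho et al. (2009) maintain net hierarchies under motion, using links between different subtrees. Lindgren et al. (2021) and Monath et al. (2024) address stale *embeddings* in retrieval training. We study stale *partitions*, which are costly even when every embedding is current.

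## 6 CONCLUSION

A fresh nearest-ancestor SG tree loses only a dimension-dependent factor relative to a cover tree. Under an expansion assumption alone, or after conservative repairs, it can lose almost all of its compression. Shifted splits refreshed on a square-root schedule restore the level sizes of a cover tree, up to $\lambda^{O(1)}$, while keeping every rebuild inside one subtree.

## References

- A. Beygelzimer, S. Kakade, J. Langford. Cover trees for nearest neighbor. *ICML*, 2006.
- M. Cho, D. Mount, E. Park. Maintaining nets and net trees under incremental motion. *ISAAC*, 2009.
- O. Chubet, D. Sheehy, S. Sheth. Simple construction of greedy trees and greedy permutations. arXiv:2412.02554, 2024.
- A. Dhesi, P. Kar. Random projection trees revisited. *NeurIPS*, 2010.
- Y. Elkin, V. Kurlin. Counterexamples expose gaps in the proof of time complexity for cover trees introduced in 2006. *TopoInVis*, 2022.
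- A. Filtser. On strong diameter padded decompositions. arXiv:1906.09783, 2019.
- J. Gao, L. Guibas, A. Nguyen. Deformable spanners and applications. *Computational Geometry*, 2006.
- A. Gupta, R. Krauthgamer, J. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.
- S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Computing*, 2006.
- M. Izbicki, C. Shelton. Faster cover trees. *ICML*, 2015.
- A. Khanna, E. Raff. KNN implementation details can dramatically change performance: an example from cover trees. arXiv:2610.16940, 2026.
- E. Lindgren, S. Reddi, R. Guo, S. Kumar. Efficient training of retrieval models using negative cache. *NeurIPS*, 2021.
- A. Liu, R. Paes Leme, J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.
- G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
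- N. Monath, M. Zaheer, K. Allen, A. McCallum. Improving dual-encoder training through dynamic indexes for negative mining. *AISTATS*, 2023. arXiv:2303.15311.
- N. Monath, W. Grathwohl, M. Boratko, R. Fergus, A. McCallum, M. Zaheer. A fresh take on stale embeddings: improving dense retriever training with corrector networks. *ICML*, 2024.
- E. Oh, H. Shin. Fully scalable MPC algorithms for WSPD in doubling and Euclidean spaces. arXiv:2607.03811, 2026.
- M. Zaheer, G. Guruganesh, G. Levin, A. Smola. Terrapattern: a nearest neighbor search service. Manuscript, 2019.

# Supplemental Material

## A THE SIZE OF A FRESHLY BUILT TREE

### A.1 Proof of Proposition 1

Call the depth in question $J$, and translate the ball to $B(0,r)$ with $r=r_J$. A node of depth at most $J$ is *active* if its cluster meets this ball. The active nodes form a tree whose leaves are the clusters to be counted. From now on we consider only active nodes.

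**Lifting to cones.** For a non-root node $u$ of depth $j$ with representative $c_u$, define a linear function and a point in $\mathbb R^{d+1}$:
$$\psi_u(z,s)=\langle c_u,z\rangle-\frac{s\|c_u\|^2}{2r},\qquad p_u=\frac{(c_u,r)}{r_j}.$$
Let $V_u$ be the convex cone on which $\psi_u\ge\psi_{u'}$ for all siblings $u'$. The cones of a set of siblings cover $\mathbb R^{d+1}$, and any two lie on opposite sides of a hyperplane.

We have $2\psi_u(z,r)=\|z\|^2-\|z-c_u\|^2$. By the nearest-ancestor property, $(y,r)\in V_u$ for every member $y$ of $u$. Since $c_u$ belongs to all ancestors of $u$,
$$p_u\in V_w\quad\text{for $w=u$ and every non-root ancestor $w$ of $u$.}\tag{1}$$
Since $u$ is active, $\|c_u\|\le r_j+r\le2r_j$, and so $\|p_u\|\le\sqrt5$.

Let $u'$ be a sibling of $u$, and put $\Delta=\|c_u-c_{u'}\|\ge r_j$. Both clusters meet the ball, so the bisector of their representatives contains a point $z$ with $\|z\|\le r$. Hence
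$$\tfrac12\big|\|c_u\|^2-\|c_{u'}\|^2\big|=|\langle c_u-c_{u'},z\rangle|\le r\Delta.$$
The gradient of $\psi_u-\psi_{u'}$ thus has norm at most $\sqrt2\Delta$. The value of this function at $p_u$ is $\Delta^2/(2r_j)\ge\Delta/2$. Therefore
$$B\big(p_u,\tfrac1{2\sqrt2}\big)\subseteq V_u,\qquad\text{where }\tfrac1{2\sqrt2}>\tfrac13.\tag{2}$$

**The potential.** Let $\varepsilon=1/(15(d+1))$. Put $K_{\rm root}=B(0,3)$, and for a child $u$ of $v$ put
$$K_u=K_v\cap\big(V_u+B(0,\varepsilon)\big).$$
These sets are convex, and (1) gives $B(p_u,\varepsilon)\subseteq K_u$.

Fix an internal node $v$ and index its children by $i$. Define
$$\pi_i=\frac{\operatorname{vol}(K_v\cap V_i)}{\operatorname{vol}K_v},\qquad x_i=\frac{\operatorname{vol}K_i}{\operatorname{vol}K_v}.$$
Then $\sum_i\pi_i=1$. We bound $x_i$ in two ways.

First, write a point $z\in K_i$ as $z'+e$, with $z'\in V_i$ and $\|e\|\le\varepsilon$. The point
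$$\frac{z+3\varepsilon p_i}{1+3\varepsilon}=\frac{z'+3\varepsilon\,\big(p_i+e/(3\varepsilon)\big)}{1+3\varepsilon}$$
lies in $K_v$ by the left expression. It lies in $V_i$ by the right expression and (2). So a homothety of ratio $1/(1+3\varepsilon)$ maps $K_i$ into $K_v\cap V_i$, and
$$x_i\le(1+3\varepsilon)^{d+1}\pi_i\le e^{1/5}\pi_i.\tag{3}$$

Second, for $l\ne i$, consider the set $(1-3\varepsilon)(K_v\cap V_l)+3\varepsilon p_l\subseteq K_v\cap V_l$. By (2), each of its points is the center of a ball inside $V_l$ of radius greater than $\varepsilon$. The set is therefore disjoint from $K_i$. Summing over $l\neq i$,
$$x_i\le1-(1-3\varepsilon)^{d+1}(1-\pi_i)\le1-\tfrac45(1-\pi_i).\tag{4}$$

We claim that $\sum_ix_i^2\le1$. If every $\pi_i\le1/2$, then (3) bounds the sum by $e^{2/5}/2<3/4$. Otherwise, say $\pi_1=1-s$ with $s<1/2$. Applying (4) to the first child and (3) to the others gives
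$$\sum_ix_i^2\le1-\tfrac45s+e^{2/5}s^2\le1.$$

By induction on depth, the sum of $(\operatorname{vol}K_u)^2$ over the leaves is at most $(\operatorname{vol}B(0,3))^2$. Each $K_u$ contains a ball of radius $\varepsilon$, so there are at most $(3/\varepsilon)^{2(d+1)}$ leaves. Summing over an optimal cover of the targets bounds $\Phi_J$. ∎

### A.2 Proof of Proposition 2

Let $q=2^{k-2}$ and $r_0=1$. Choose an integer $G\ge2$ with $b^G\ge4$. Choose $\theta\in(1,b)$ so close to $1$ that $\kappa=1-\theta^{-4}\le1/(2q+2)$. Put $D_s=\theta r_{sG}$ for $s\ge1$, so that $D_{s+1}\le D_s/4$.

**Addresses.** The targets are the leaves of an auxiliary tree, whose depths we call *stages*. We identify each of its nodes with the set of targets below it. The root is a *hub* of stage $0$.

Every hub of stage $s-1<T$ has $2q+2$ children of stage $s$: two hubs, and $q$ numbered *guards* for each of these two. We put a graph on these children. The two hubs are adjacent, each guard is adjacent to its own hub, and there are no other edges.

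Below each guard, a path of single children continues to stage $T$. The nodes of stage $T$ are called *sites*. Below each site is a complete binary tree, with no adjacencies. It has $q^T$ leaves if the site is a hub, and $4^{T-s}q^{T-1}$ leaves if the site comes from a guard of stage $s$.

A hub of stage $s$ then contains $4^{T-s}q^T$ targets. Thus $N=(4q)^T$, and every node contains at most $4q$ times as many targets as each of its children. The number of sites is
$$2^T+2q(2^T-1)\le2^kN^{1/k}.$$

Give each target a tag $\tau(y)\in[q]^T$. Do this so that every hub site contains all tags, and every guard site contains all values of $(\tau_1,\dots,\tau_{T-1})$.

**Distances.** Suppose $y$ and $z$ lie in different children of a node of stage $s-1$. Set their distance to $D_s/\theta^2$ if these children are adjacent, and to $D_s$ otherwise. Then subtract a small $\varepsilon>0$ if one of the two targets, say $y$, lies in a stage-$s$ hub and the other lies in guard number $\tau_s(y)$ of that hub.

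We show that unit vectors realize these distances. Let $u_s=D_s^2/2$. When $\varepsilon=0$, the matrix with entries $1-\operatorname{dist}(y,z)^2/2$ equals
$$(1-u_1)\mathbf 1\mathbf 1^\top+\sum_{s\ge1}\ \sum_{v\text{ internal, of stage }s-1}P_v^\top\big[(u_s-u_{s+1})I+\kappa u_sE_v\big]P_v+\operatorname{diag}\big(u_{\operatorname{stage}(y)+1}\big).$$
Here $E_v$ is the adjacency matrix of the children of $v$, and the rows of $P_v$ are their indicator vectors. The identity follows by telescoping along the common ancestors of $y$ and $z$.

Each bracket is positive semidefinite, because $\|E_v\|\le q+1$ and $u_{s+1}\le u_s/16$. Also $u_1<1$, and the last term is positive definite. The matrix therefore stays positive definite for small $\varepsilon$, and it is the Gram matrix of unit vectors.

We take $\varepsilon$ small enough that, in addition, all distances first arising at stage $s$ exceed both $D_s/2$ and $r_{sG+1}$. This is possible because $\theta^2<2$ and $\theta<b$.

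**Expansion.** Fix a target $y$ and let $A_s$ be its stage-$s$ ancestor. Take $A_s$ to be the whole set for $s\le0$, and $\{y\}$ beyond the stage of $y$. The targets of $A_{s-1}\setminus A_s$ lie at distances in $(D_s/2,D_s]$ from $y$.

Given $r>0$, let $s\ge1$ be least with $D_s\le r$. Then $B(y,r)$ contains $A_{s-1}$. All targets in $B(y,2r)$ lie in $A_{s-2}$: this is trivial for $s\le2$, and otherwise follows from $2r<2D_{s-1}\le D_{s-2}/2$. Hence $\alpha\le4q=2^k$.

**Cover trees.** Let $J=TG+1$. Every site has diameter at most $D_{T+1}<r_J$. The number of sites therefore bounds both $\mathsf{cov}(r_J)$ and the size of any $r_J$-separated set.

**SG trees.** Call a set *$s$-good* if it consists of the targets of one stage-$s$ hub whose prefix $(\tau_1,\dots,\tau_s)$ lies in a given nonempty set. The root is $0$-good. We show that each $(s-1)$-good cluster of depth less than $sG$ has $q$ descendants at depth $sG+1$ that are $s$-good. This gives $n_J\ge q^T=N^{1-2/k}$.

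Let $C$ be such a cluster. Its diameter is at most $D_s<r_{sG-1}$, so separation prevents any split before depth $sG$. By the choice of tags, $C$ meets all $2q+2$ children of its hub.

At depth $sG$, targets in the same child or in adjacent children are less than $r_{sG}$ apart. So at least one of the two child hubs, say $H$, contains no representative. A target in a guard of $H$ is farther than $r_{sG}$ from everything outside that guard and $H$. By covering, each of the $q$ guards of $H$ contains a representative.

The unique nearest representative of a target $y\in C\cap H$ is now the one in guard $\tau_s(y)$. Thus the $q$ nonempty sets
$$C_l=\{y\in C\cap H:\tau_s(y)=l\},\qquad l\in[q],$$
go to $q$ different clusters of depth $sG$.

At depth $sG+1$, distances within a stage-$s$ node are below $r_{sG+1}$, and distances between such nodes are above it. Validity forces each of these clusters to split exactly along stage-$s$ nodes. Each $C_l$ becomes a cluster, and it is $s$-good. ∎

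## B THE SIZE OF A MAINTAINED TREE

### B.1 Proof of Proposition 3

We work on an interval of length $r_0$. Every comparison between a distance and a radius below is strict, with a relative margin depending only on $b$. For small $r_0$, these comparisons survive wrapping the interval onto the unit circle.

We use one consequence of validity. Suppose the members of a depth-$(j-1)$ cluster occupy two points at distance $\Delta\ge0$. The cluster has one child if $\Delta<r_j$. It has exactly two children, one for each point, if $\Delta>r_j$.

Choose $\theta\in(1,\min\{b,2\})$ such that $\theta/2$ is not a power of $b$. Let $g\ge1$ be the integer with $b^{-g}<\theta/2<b^{1-g}$. Choose an integer $G\ge g+1$ with $b^G\ge2$ and $\theta/2+\theta b^{-G}<b^{1-g}$. Put $J=TG$.

**The motion.** There are $T$ phases, indexed by $i=0,G,\dots,(T-1)G$. At the start of a phase, certain depth-$i$ clusters are *live*, and all their members sit at one common point $x$. Initially all targets coincide and the root is live. Put $\rho=\theta r_{i+1}$, so that
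$$r_{i+1}<\rho<r_i,\qquad r_{i+g+1}<\rho/2,\qquad \rho/2+\rho b^{-G}<r_{i+g}.\tag{5}$$
A phase has two steps, each spread over as many updates as we like.

1. In every live cluster, move half of the members to $x+\rho$, leaving the representative in place. At the end, each live cluster has two children, with representatives at $x$ and $x+\rho$.
2. In each of these children, move all members except the representative to $x+\rho/2$. At the end, the child stays whole through depth $i+g$. At depth $i+g+1$ it splits into its representative and the remainder.

The remainders, viewed as clusters of depth $i+G$, are the live clusters of the next phase.

**The rule never undoes this.** We check that depths up to $i$ have room to spare during step 1, and depths up to $i+1$ during step 2. Their representatives are stationary. From the start of any phase, its live members remain in $[x,x+\rho]$ forever, since $\rho/2+\rho b^{-G}\le\rho$. So the nodes fixed by a phase with parameters $(i,\rho)$ satisfy the following at all later times:

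- At depth $i$, radii are at most $\rho$.
- At depths $i+1,\dots,i+g$, radii are at most $\rho/2+\rho b^{-G}$.
- At depths $i+g+1,\dots,i+G$, radii are at most $\rho b^{-G}<r_{i+G}$.
- At depths $i+1,\dots,i+G$, the only sibling distances are $\rho$ at depth $i+1$ and $\rho/2$ at depth $i+g+1$.

All other nodes at these depths are singletons without siblings. By (5), every invariant holds with at least $c\,r_J$ to spare, where $c>0$ depends only on $b$. A conservative rule with $U<c\,r_J$ leaves these nodes unchanged.

**Counting.** A live cluster of size $s$ leaves behind two singletons and produces two live clusters of size $s/2-1$. After $p$ phases, the live clusters have size $3\cdot2^{T-p}-2$. After $T$ phases, every depth-$J$ cluster is therefore a singleton.

Each phase leaves targets at two points, and at most two further points are occupied at any time. The total is at most $2T+2\le2\log_2N$. ∎

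### B.2 Proof of Proposition 4

**Lemma 1.** *In Algorithm 1, a nonempty set $A\subseteq C$ of diameter at most $D$ meets at most $(1+m)^{8D/r}$ children in expectation.*

*Proof.* The case $m=1$ is trivial. Otherwise fix $a\in A$ and put
$$u_i=\|a-c_i\|-\min_{l\ne i}\big(\|a-c_l\|-s_l\big),$$
which is independent of $s_i$. Up to a null event, $a$ joins child $i$ exactly when $s_i\ge u_i$. By the triangle inequality, child $i$ can meet $A$ only if $s_i\ge u_i-2D$.

Let $F(u)=\Pr[s_i\ge u]$, and let $\bar u$ denote $u$ clipped to $[0,r/2]$. Then $F(u)+\frac1m=\frac{1+m}{m}e^{-\mu\bar u}$. Since clipping is $1$-Lipschitz,
$$F(u-2D)+\tfrac1m\le e^{2\mu D}\big(F(u)+\tfrac1m\big).$$
Set $u=u_i$, take expectations and sum over $i$, using $\sum_i\mathbb EF(u_i)=1$. The expected number of children meeting $A$ is at most
$$2e^{2\mu D}-1\le e^{4\mu D}=(1+m)^{8D/r}.\qquad∎$$

**Validity.** Shifts differ by at most $r_j/2$. So each representative joins its own child, and each new child has radius at most $3r_j/2$. Until the next split, distances change by at most $2\delta_j\le r_j/2$. The tree is thus loosely valid.

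A parent has diameter at most $4br_j$. By Assumption 1 it is a union of $\bar m$ sets of diameter at most $r_j/2$, each of which contains at most one new representative.

**Size.** Fix a time $t$ and a depth $j$, and put $D=r_j(b-1)/b$. By Assumption 1, the targets at time $t$ are covered by at most
$$\lambda^{\lceil\log_2\frac{2b}{b-1}\rceil}\,\mathsf{cov}(r_j)$$
sets of diameter at most $D$. These sets do not depend on the shifts. Fix one of them, $A$, and let $X_i$ count the depth-$i$ clusters that meet it at time $t$.

Let $t_i\le t$ be the last time that depth $i$ was recomputed. Divisibility of the schedule gives $t_1\le t_2\le\cdots$. So the clusters split at time $t_i$ are exactly the depth-$(i-1)$ clusters present at time $t$. At time $t_i$, the set $A$ had diameter at most $D+2\delta_i$, and the shifts were drawn afresh. Lemma 1 gives
$$\mathbb E X_i\le(1+\bar m)^{8(D+2\delta_i)/r_i}\,\mathbb EX_{i-1}.$$
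Since $X_0\le1$ and $\sum_{i\le j}D/r_i\le1$, we obtain $\mathbb EX_j\le(1+\bar m)^{8+16\sigma}$. Summing over the sets $A$ completes the proof. ∎

### B.3 Proof of Proposition 5

**The motion.** Put $a_0=r_0/4$ and $a_j=\delta_j-\delta_{j+1}$ for $1\le j\le J$, where $\delta_{J+1}=0$. Let $t_j=\delta_1-\delta_j$. This is the last time before $\delta_1$ at which depth $j$ is recomputed.

For a small $h>0$, let $Z_j=h\mathbb Z^d\cap B(0,a_j)$. There is one target for each tuple $(z_0,\dots,z_{J-1})\in Z_0\times\dots\times Z_{J-1}$. It starts at $z_0$ and is translated by $z_j$ at constant speed during $[t_j,t_{j+1}]$. This interval has length $a_j$, so Assumption 2 holds. All targets stay in $B(0,r_0/2)$. We examine the tree at time $t_J$.

Targets that agree in $z_0,\dots,z_{j-1}$ coincide until time $t_j$. By induction on depth, they share a depth-$j$ cluster at that time. Hence a depth-$j$ cluster that occupies a set of positions $A$ at time $t_j$ occupies exactly $A+Z_j$ at time $t_{j+1}$.

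**Volume growth.** Let $Q=[-h/2,h/2]^d$ and $e=h\sqrt d$. Let $\Lambda_j$ be the sum of $\operatorname{vol}(A+Q)$ over the depth-$j$ clusters at time $t_j$. Then $\Lambda_1\ge\operatorname{vol}B(0,a_0-e)$.

We have $Z_j+Q\supseteq Q+B(0,(a_j-e)_+)$, and $A+Q$ lies in a ball of radius $2r_j+e$. The Brunn-Minkowski inequality states that $\operatorname{vol}(X+Y)^{1/d}\ge\operatorname{vol}(X)^{1/d}+\operatorname{vol}(Y)^{1/d}$ for nonempty compact $X,Y\subset\mathbb R^d$. It gives
$$\operatorname{vol}(A+Z_j+Q)\ge\Big(1+\frac{(a_j-e)_+}{2r_j+e}\Big)^d\operatorname{vol}(A+Q).$$
The positions of the children cover $A+Z_j$, so $\Lambda_{j+1}/\Lambda_j$ is at least the same factor.

Finally, $\Lambda_J\le n_J\operatorname{vol}B(0,2r_J+e)$, and the volumetric covering bound gives $\mathsf{cov}(r_J)\le(1+r_0/r_J)^d\le(2r_0/r_J)^d$. As $h\to0$, uniformly over splitting rules,
$$\Phi_J\ge(1-o(1))\,16^{-d}\prod_{j=1}^{J-1}\Big(1+\frac{a_j}{2r_j}\Big)^d.$$

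Each $a_j/(2r_j)$ is at most $1/8$. Extending the product to $j=J$ therefore costs at most $(9/8)^d$, and $\ln(1+x)\ge2x/3$ on this range. Summation by parts gives
$$\sum_{j=1}^J\frac{a_j}{r_j}=\frac{\delta_1}{r_1}+\sum_{j=2}^J\delta_j\Big(\frac1{r_j}-\frac1{r_{j-1}}\Big)\ge\frac{b-1}b\,\sigma.$$
Hence $\Phi_J\ge(1-o(1))\,18^{-d}\exp\big(\frac{b-1}{3b}d\sigma\big)$, which proves the claim for small $h$. ∎

### B.4 Proof of Proposition 6

**Upper bound.** The intervals are nonincreasing, have ratios that are powers of two, and satisfy $\delta_j\le r_j/4$. They therefore form a schedule. Moreover,
$$\tfrac18\sqrt{r_jr_J}\le\delta_j\le\tfrac14\sqrt{r_jr_J}.$$
With $c_b=1/(1-b^{-1/2})$, summing geometric series gives $\sigma\le c_b/4$ and $W\le8c_b/r_J$. Proposition 4 bounds the fragmentation. Each pass takes $O(\bar mN)$ distance evaluations, which bounds the work.

**Lower bound.** Use rounds of duration $5r_J$. In each round, every target independently chooses a uniformly random endpoint of the segment and moves there. At the end of the round, no cluster of radius $2r_J$ contains both endpoints.

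Consider a cluster that had size $s$ at the start of the round. Its members that keep their label must all have chosen the same endpoint. So at least $\min(X,s-X)$ members change label, where $X\sim\mathrm{Bin}(s,1/2)$. The expectation of this quantity is $s/2-\mathbb E|X-s/2|\ge(s-\sqrt s)/2$.

Summing over at most $N/4$ clusters and applying Cauchy-Schwarz, the expected number of changes per round is at least
$$\tfrac12\big(N-\sqrt{N\cdot N/4}\big)=N/4.\qquad∎$$

## C LIMITATIONS

The lower bounds are worst-case constructions. Their motions obey the drift bound, but we do not claim that gradient descent produces them on any particular dataset. We report no experiments, and our constants are large when $b$ is close to $1$.

Propositions 1 and 2 require the nearest-ancestor property, which insertion without rebalancing need not preserve. Proposition 1 is not known to be tight. Separated points on a sphere force fragmentation $2^{\Omega(d)}$, while our upper bound is $2^{O(d\log d)}$.

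Proposition 4 requires motion independent of the shifts. Exact sampling provides this, but a truncated Metropolis-Hastings chain need not. Finally, we count operations on current embeddings, so the cost of re-encoding the targets is separate.
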